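\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{Gradient-Bounded Dynamic Programming:\\ A Necessary Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Lebedev, Goulart and Margellos for dynamic programs with submodular, concave extensible value functions. Their main result asserts that it yields deterministic upper and stochastic lower bounds, whose gap closes within $\bar t|X|$ iterations for $\bar t$ stages and $|X|$ states. We show that this is false as stated: on an example with eight states and two stages, the claimed upper bound falls permanently below the optimal value with positive probability. We then change one step of the algorithm and give a short, self-contained proof of all three conclusions, under the original assumptions and with the original iteration bound. The new step can retain either the affine form of the original cuts or their computation from $n+1$ neighbouring states in dimension $n$. We prove that no valid and tight cut rule retains both.
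\end{abstract}

\section{Introduction}
Dual dynamic programming approximates the value function of a dynamic program (DP) by the pointwise minimum of a growing family of upper bounds, called cuts \cite{PP}. On a discrete state space there is no gradient from which to build a cut. Lebedev, Goulart and Margellos \cite{LGM} use forward differences instead, assuming that the value function is submodular and concave extensible. Their main result \cite[Section 4]{LGM} has three parts: the approximation bounds the value function from above, the simulated profit bounds it from below in expectation, and the gap vanishes after at most $\bar t|X|$ iterations.

Our aim is a simpler proof of this result. \emph{We do not prove it as printed, because its first and third parts are false.} The argument in \cite[Appendix A.1]{LGM} claims that the forward-difference hyperplane of a submodular, concave extensible function lies above that function everywhere. This can fail in directions with components of both signs, and we give an example in which the failure occurs in the algorithm itself. The argument also applies an assumption on globally submodular functions to an approximation that has only been tested locally.

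What we prove is the complete result after correcting the step that generates this hyperplane. The proof is simpler because it uses the structural assumptions only for the exact value function. It needs no structure of the approximations, no separation theorem and no result from \cite{LGM}. One lemma on cuts is followed by an induction, a telescoping sum and a count. One of our two corrections can keep the original hyperplane whenever the above claim is true of it, so the proof covers every run to which the original argument applies.

Most ingredients have precedents. Deriving convergence from valid and tight cuts is standard \cite{ZAS}; see \cite{Lec,QYK} for recent treatments. The stage-by-stage count is that of \cite{LGM}. Our first correction is the Lagrangian cut of \cite{ZAS}, whose validity for delivery slot pricing is shown in \cite[Proposition 1]{LMG}. Our second rests on the usual diminishing-returns inequality \cite{NWF,SY} and, like the conditional cuts of \cite{LLPW}, is imposed only on a cone. The difficulty of obtaining subgradients of discrete concave functions from finite differences is discussed in \cite{AEH}. We are not aware of an earlier counterexample to the result of \cite{LGM}.

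Section \ref{sec:problem} sets out the problem and Section \ref{sec:alg} the algorithm. Section \ref{sec:prop} contains the entire proof of the corrected result. Section \ref{sec:ex} shows why a correction is needed, with calculations in the Appendix, and Section \ref{sec:concl} concludes. All references to \cite{LGM} are to the arXiv text of June 2020; we have not compared it with the journal version. Its statistical validation procedure is a separate matter, which we neither use nor discuss.

\emph{Notation:} We write $1_s$ for the $s$-th unit vector and set $1_0:=0$. Inequalities, maxima and minima are componentwise for vectors and pointwise for functions. We use the convention $0\cdot\infty=0$.

\section{Problem statement}\label{sec:problem}
Let $X\subset\Z^n$ be a finite set of states containing $0$, let $D$ be a set of decisions, and put $S:=\{1,\dots,n\}$ and $T:=\{1,\dots,\bar t\}$. Under decision $d$, the state moves from $x$ to a point $y$ of $Y_+(x):=\{x+1_s\}_{s\in S\cup\{0\}}\cap X$ with probability $P_{x,y}(d)$ and earns the revenue $g(x,y,d)\in\R$. Given a terminal cost $C:X\to\R$, the value function is defined by $V_{\bar t+1}:=-C$ and $V_t:=\T V_{t+1}$ for $t\in T$, where
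\begin{equation}\label{eq:dp}
(\T f)(x):=\max_{d\in D}\sum_{y\in Y_+(x)}P_{x,y}(d)\bigl(g(x,y,d)+f(y)\bigr).
\end{equation}
As in \cite{LGM}, the maximum is taken to be attained. Since probabilities are non-negative, $\T$ is monotone: $f\ge f'$ implies $\T f\ge\T f'$.

\begin{definition}
A function $f$ is \emph{submodular} on $W\subseteq X$ if
\[
f(\max(y,y'))+f(\min(y,y'))\le f(y)+f(y')
\]
whenever all four points lie in $W$.
\end{definition}

\begin{definition}\label{de:closure}
The \emph{concave closure} of $f:X\to\R$ is the concave function
\[
\tilde f(x):=\inf\{H(x)\mid H\text{ affine},\ H\ge f\text{ on }X\}.
\]
We call $f$ \emph{concave extensible} if $\tilde f=f$ on $X$.
\end{definition}

For $x\in X$ the infimum is attained, since it is a feasible linear program bounded below by $f(x)$. Let $\K$ be the class of real-valued functions that are submodular on $X$ and concave extensible.

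\begin{assumption}\label{as:1}
The terminal value $-C$ belongs to $\K$.
\end{assumption}
\begin{assumption}\label{as:2}
If $f\in\K$, then $\T f\in\K$.
\end{assumption}

These are Assumptions 1 and 2 of \cite{LGM}. The first is printed there for $C$ but used for $-C$; our counterexample has $C=0$ and satisfies both versions. Our proofs use only the consequence that $V_t\in\K$ for all $t$.

\section{Value function approximation algorithm}\label{sec:alg}
Algorithm \ref{alg} restates \cite[Algorithm 1]{LGM}, leaving open the rule in step \ref{st:cut}, which is step 14 there. The printed backward sweep stops at $t=2$. We include $t=1$, as is evidently intended, since otherwise $u(i)$ is never updated.

\begin{algorithm}[H]
\caption{Approximation algorithm with a choice of cut rule}\label{alg}
\begin{algorithmic}[1]
\State $Q_t^0\gets\infty$ for all $t\in T$, and $Q_{\bar t+1}^i\gets-C$ for all $i\ge0$
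\For{$i=1,2,\dots$}
  \State $x_1^i\gets0$
  \For{$t=1,\dots,\bar t$}\Comment{Forward sweep}
    \State $d_t^i\gets$ a maximiser in \eqref{eq:dp} for $x=x_t^i$ and $f=Q_{t+1}^{i-1}$
    \State draw $x_{t+1}^i$ from $P_{x_t^i,\,\cdot}(d_t^i)$
  \EndFor
  \State $l(i)\gets\sum_{t\in T}g(x_t^i,x_{t+1}^i,d_t^i)-C(x_{\bar t+1}^i)$
  \For{$t=\bar t,\dots,1$}\Comment{Backward sweep}
    \State $z\gets$ the trial point $z_t^i$, by default $x_{t+1}^i$
    \If{$Q_{t+1}^{i-1}$ is submodular on $\{z+1_s+1_{s'}\}_{s,s'\in S\cup\{0\}}\cap X$}\label{st:test}
      \State $H^*\gets$ the cut for $F:=\T Q_{t+1}^{i-1}$ at $z$\label{st:cut}
    \Else
      \State $H^*\gets\T H$, for one of the cuts $H$ that define $Q_{t+1}^{i-1}$\label{st:else}
    \EndIf
    \State $Q_t^i\gets\min\{H^*,Q_t^{i-1}\}$
  \EndFor
  \State $u(i)\gets Q_1^i(0)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Initialisation}
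The initial function $Q_t^0$ counts as a cut. The results of Section \ref{sec:prop} hold for any initialisation with $Q_t^0\ge V_t$.

\subsection{Forward sweep}
The forward sweep simulates the policy that is greedy for the current approximation and records its profit $l(i)$. Here and below, ties are broken by a fixed rule, so all expectations are finite sums.

\subsection{Backward sweep}
The choice of $H$ in step \ref{st:else} plays no role in the analysis and may be made as in \cite{LGM}. For step \ref{st:cut} we consider the original rule and two corrections.

\begin{description}
\item[Rule (O).] Take an affine $H^*$ that agrees with $F$ on $Y_+(z)$. This is the original rule.
\item[Rule (A).] Take an affine $H^*\ge F$ on $X$ with the least value at $z$, so that $H^*(z)=\tilde F(z)$.
\item[Rule (B).] For this rule $X$ is a box $\{x\in\Z^n\mid0\le x\le\bar x\}$, as in the application in \cite{LGM}. Take a real number $L\le V_t(z)$. Set $H^*(z):=F(z)$,
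\begin{equation}\label{eq:B}
H^*(z+m):=L+\sum_{s:\,m_s>0}m_s\bigl(F(z+1_s)-L\bigr)
\qquad\text{for }m\ge0,\ m\ne0,\ z+m\in X,
\end{equation}
and $H^*:=\infty$ at all other states.
\end{description}
Rules (O) and (A) return $H^*\equiv\infty$ if a value of $F$ that they need is infinite.

If the hyperplane of Rule (O) lies above $F$ on $X$, as claimed in \cite{LGM}, then it is also an admissible output of Rule (A), because it takes the value $F(z)$ at $z$. In general, however, Rule (A) involves $F$ on all of $X$.

Rule (B) evaluates $F$ only on $Y_+(z)$ and agrees with it there, just as Rule (O) does. A suitable $L$ is available from the data: if $C\le C_+$ and $g(\cdot,\cdot,d_0)\ge g_-$ for one fixed decision $d_0$, then always choosing $d_0$ shows that $L=(\bar t+1-t)g_--C_+$ will do. A larger $L$ gives a stronger cut.

\section{Approximation algorithm properties}\label{sec:prop}
Statements \ref{pr:upper}--\ref{pr:conv} below correspond to the statements with the same numbers in \cite{LGM}. All that we need to know about the two corrections is the following.

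\begin{lem}\label{le:cut}
Let $V_t\in\K$ and $F\ge V_t$. Under Rule (A) or (B), we have $H^*\ge V_t$. If moreover $F=V_t$, then $H^*(z)=V_t(z)$.
\end{lem}
\begin{proof}
Under Rule (A), $H^*\ge F\ge V_t$. If $F=V_t$, then $H^*(z)=\tilde V_t(z)=V_t(z)$.

Under Rule (B), $H^*(z)=F(z)$, so only the states in \eqref{eq:B} need checking. The increment $V_t(x+1_s)-V_t(x)$ is non-increasing in the $s$-th coordinate of $x$ by concavity of $\tilde V_t$, and in the other coordinates by submodularity. Adding the increments along an increasing lattice path from $z$ to $z+m$ gives
\[
V_t(z+m)\le V_t(z)+\sum_{s:\,m_s>0}m_s\bigl(V_t(z+1_s)-V_t(z)\bigr).
\]
The total coefficient of $V_t(z)$ on the right is $1-\sum_sm_s\le0$. The inequality therefore persists when we lower $V_t(z)$ to $L$ and raise each $V_t(z+1_s)$ to $F(z+1_s)$. This turns the right-hand side into \eqref{eq:B}.
\end{proof}

\begin{prop}\label{pr:upper}
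Under Assumptions \ref{as:1} and \ref{as:2} and Rule (A) or (B), $Q_t^i\ge V_t$ on $X$ for all $i\ge0$ and $t\in T$, whatever the trial points.
\end{prop}
\begin{proof}
This holds for $i=0$. If it holds for $i-1$, then $F=\T Q_{t+1}^{i-1}\ge\T V_{t+1}=V_t$. Hence $H^*\ge V_t$, by Lemma \ref{le:cut} in step \ref{st:cut} and by $\T H\ge F$ in step \ref{st:else}. Thus $Q_t^i=\min\{H^*,Q_t^{i-1}\}\ge V_t$.
\end{proof}

\begin{cor}\label{co:u}
Under the same hypotheses, $u(i)=Q_1^i(0)\ge V_1(0)$ for all $i\ge1$.
\end{cor}

The lower bound needs neither the assumptions nor a correction.

\begin{prop}\label{pr:lower}
Under any cut rule, $\E[l(i)]\le V_1(0)$ for all $i\ge1$. Equality holds if, almost surely, $Q_{t+1}^{i-1}=V_{t+1}$ for all $t\in T$.
\end{prop}
\begin{proof}
Conditioning on the history before $x_{t+1}^i$ is drawn, we obtain from \eqref{eq:dp} that
\[
\E\bigl[g(x_t^i,x_{t+1}^i,d_t^i)\bigr]\le\E\bigl[V_t(x_t^i)\bigr]-\E\bigl[V_{t+1}(x_{t+1}^i)\bigr],
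\]
with equality if $d_t^i$ is a maximiser for $f=V_{t+1}$. Sum over $t\in T$ and use $V_{\bar t+1}=-C$.
\end{proof}

Call a pair $(x,t)\in X\times T$ \emph{exact} if the current approximation at stage $t$ equals $V_t$ at $x$. For convergence, \cite[Assumption 3]{LGM} redraws $x_{t+1}^i$ among the inexact states whenever $(x_{t+1}^i,t)$ is exact. We need only the following consequence.

\begin{assumption}\label{as:3}
If $Q_t^{i-1}$ differs from $V_t$ somewhere on $X$, then $Q_t^{i-1}(z_t^i)\ne V_t(z_t^i)$.
\end{assumption}

A redrawn path need not be a trajectory of the system. We therefore use redrawing only to select trial points, and evaluate $l(i)$ on a path drawn from $P$, as in Algorithm \ref{alg}. The distinction disappears once all pairs are exact.

\begin{prop}\label{pr:conv}
Under Assumptions \ref{as:1}--\ref{as:3} and Rule (A) or (B), for every $i\ge\bar t|X|$ we have $Q_t^i=V_t$ for all $t\in T$, and $u(i)=\E[l(i)]=V_1(0)$.
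\end{prop}
\begin{proof}
Since $V_t\le Q_t^i\le Q_t^{i-1}$, exact pairs stay exact. Let $t$ be the last stage that has an inexact pair at the start of iteration $i$, if there is one. Then $Q_{t+1}^{i-1}=V_{t+1}\in\K$, so the test in step \ref{st:test} succeeds and $F=V_t$. By Lemma \ref{le:cut}, the pair $(z_t^i,t)$ becomes exact, and by Assumption \ref{as:3} it was not exact before.

Each stage has $|X|$ pairs. Hence stages $2,\dots,\bar t$ are exact after $(\bar t-1)|X|$ iterations, and all stages after $\bar t|X|$. For $i\ge\bar t|X|$, the first fact gives $\E[l(i)]=V_1(0)$ by Proposition \ref{pr:lower}, and the second gives $u(i)=V_1(0)$.
\end{proof}

We make three observations.

\emph{(1)} Rule (O) also satisfies $H^*(z)=F(z)$. Under Assumptions \ref{as:1}--\ref{as:3}, the same count therefore shows that a run of the \emph{uncorrected} algorithm has $Q_t^i=V_t$ for all $t$ at $i=\bar t|X|$, unless one of its cuts has fallen below $V_t$ at some state. In that case the affected pair can never become exact, since $Q_t^i$ is non-increasing in $i$.

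\emph{(2)} Under Rule (A) or (B), the test in step \ref{st:test} and the alternative in step \ref{st:else} may be deleted. The proofs apply equally if step \ref{st:cut} is always executed.

\emph{(3)} Updating only the single value at $z$, as in real-time DP \cite{BBS}, has both properties in Lemma \ref{le:cut} without any structure. The purpose of Assumptions \ref{as:1} and \ref{as:2} is to let one cut bound the value function at other states as well.

\section{Counterexamples}\label{sec:ex}
The two propositions in this section are proved in the Appendix.

\subsection{Failure of the original rule}
Write states as $x=(p,q)$ and consider the DP in Table \ref{tab}. It has a single decision.

\begin{table}[H]
\centering
\caption{Parameters of the counterexample.}\label{tab}
\begin{tabular}{r|l}
$X$ & $\{0,1,2,3\}\times\{0,1\}$\\
$\bar t$ & $2$\\
$P_{x,x+1_1}$ & $(3-p)/6$\\
$P_{x,x+1_2}$ & $(1-q)/2$\\
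$P_{x,x}$ & $p/6+q/2$\\
$g(x,y,d)$ & $-pq$\\
$C(x)$ & $0$
\end{tabular}
\end{table}

\begin{prop}\label{pr:counter}
This DP satisfies Assumptions \ref{as:1} and \ref{as:2}, and $\E[l(i)]=V_1(0)=0$ for all $i\ge1$. Under Rule (O), with probability at least $1/12$, we have $u(i)\le-1$ for all $i\ge2$. This holds with or without the redrawing of \cite[Assumption 3]{LGM}.
\end{prop}

Thus Proposition 1, Corollary 2 and Proposition 4 of \cite{LGM} fail. The cause is visible in the first cut. The hyperplane that agrees with $V_2=-pq$ at $(2,0)$, $(3,0)$ and $(2,1)$ is $-2q$. At $(0,1)$ it takes the value $-2$, whereas $V_2(0,1)=0$.

\subsection{Failure of every local affine rule}
Rule (A) is affine but not local, while Rule (B) is local but not affine. This trade-off cannot be avoided.

\begin{prop}\label{pr:local}
For every integer $r\ge1$, there are a box $X\subset\Z^2$, a state $z\in X$ and functions $f_0,f_1\in\K$ that agree at all $x$ with $\|x-z\|_\infty\le r$, such that no affine $H$ with $H(z)=f_0(z)$ lies above both $f_0$ and $f_1$ on $X$.
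\end{prop}

Every $f\in\K$ is the value function of a DP satisfying Assumptions \ref{as:1} and \ref{as:2}: take $P_{x,x}=1$, $g=0$ and $C=-f$. Hence no rule that computes a hyperplane from the values of $F$ within a fixed distance of $z$ has both properties in Lemma \ref{le:cut}.

\section{Conclusions and future work}\label{sec:concl}
The upper bound and finite convergence claimed in \cite{LGM} do not hold for forward-difference hyperplanes. Once that step is corrected, both follow in a few lines from Lemma \ref{le:cut} and monotonicity of the Bellman operator, with the same assumptions and the same bound $\bar t|X|$.

We make no claim about the practical speed of either correction. Our counterexample is also not an instance of the logit pricing model in \cite[Section 7]{LGM}, so it does not decide whether the bounds computed there are valid. It would be useful to find conditions on that model under which Rule (O) is safe.

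\appendix
\section{Appendix}
For a function $f$ on a box in $\Z^2$, put $\delta_f(p,q):=f(p+1,q)-f(p,q)$. Then $f$ is submodular if and only if $\delta_f$ is non-increasing in $q$. Its rows $f(\cdot,q)$ are concave if and only if $\delta_f$ is non-increasing in $p$, and this is necessary for concave extensibility.

Conversely, if the top or bottom row $q=q_0$ is concave, then $\tilde f=f$ on that row. Indeed, if $\ell(p)$ is a supporting line of the row, then $\ell(p)+M|q-q_0|$ is affine on the box and lies above $f$ for large $M$.

\subsection{Proof of Proposition \ref{pr:counter}}
\emph{The assumptions.} Assumption \ref{as:1} is clear. As $X$ has only two rows, $f\in\K$ if and only if $\delta_f$ is non-increasing in both arguments. From Table \ref{tab},
\[
(\T f)(p,q)=-pq+\tfrac12f(p,1)+\tfrac16\bigl[p\,f(p,q)+(3-p)f(p+1,q)\bigr],
\]
where terms with coefficient zero are omitted. Taking differences gives
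\[
\delta_{\T f}(p,q)=-q+\tfrac12\delta_f(p,1)+\tfrac16\bigl[p\,\delta_f(p,q)+(2-p)\delta_f(p+1,q)\bigr].
\]
For $p=0,1,2$, the last bracket equals $2\delta_f(1,q)$, $\delta_f(1,q)+\delta_f(2,q)$ and $2\delta_f(2,q)$, respectively. If $f\in\K$, all three terms of $\delta_{\T f}$ are therefore non-increasing in both arguments. This proves Assumption \ref{as:2}.

\emph{The value.} From $(0,0)$ the state moves to $(1,0)$ or $(0,1)$. The revenue vanishes at these three states, so $l(i)=0$ and $V_1(0)=0$.

\emph{The run.} Consider the event
\[
x_2^1=(1,0),\qquad x_3^1=(2,0),\qquad x_2^2=(1,0),
\]
which has probability $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$.

In iteration 1 at $t=2$, the function $Q_3^0=0$ passes the test. Here $F=-pq$ and $z=(2,0)$. The values of $F$ at $(2,0)$, $(3,0)$, $(2,1)$ are $0,0,-2$, so $Q_2^1=-2q$. At $t=1$ we obtain $Q_1^1=\infty$, because $Q_2^0=\infty$.

In iteration 2 at $t=1$, the affine function $Q_2^1$ passes the test. Here $F=\T Q_2^1=-pq-q-1$ and $z=(1,0)$. The values of $F$ at $(1,0)$, $(2,0)$, $(1,1)$ are $-1,-1,-3$, so $Q_1^2=-1-2q$. Hence $u(i)\le Q_1^2(0)=-1$ for all $i\ge2$.

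\emph{Redrawing.} The three draws above are tested for exactness against $Q_1^0$, $Q_2^0$ and $Q_1^1$. These are infinite, so none of the three is redrawn. On this event, the first transition of a later iteration is not redrawn either, since $V_1(1,0)=V_1(0,1)=-\frac12$ while $Q_1^i\le-1$ for $i\ge2$. So $l(i)=0$ on the event even if it is evaluated along the redrawn path.\qed

\medskip
The failure does not depend on indexing conventions. With trial points $x_t^i$ in place of $x_{t+1}^i$, the same draws give $Q_2^1=-q$ and $u(2)=-\frac12$. With $Q_{t+1}^i$ in place of $Q_{t+1}^{i-1}$ in the backward sweep, they give $u(1)=-1$.

Nor does it depend on the boundary of $X$. On all of $\Z^2$, take $P_{x,x+1_1}=P_{x,x+1_2}=\frac12$, $C=0$ and $g=\min\{0,3-p-3q\}$. As a concave function of $p+3q$, the revenue is submodular and concave extensible. Since $\T f$ is $g$ plus an average of translates of $f$, the operator $\T$ preserves both properties. The same draws give $Q_2^1=-2q$ and $u(2)=-1<0=V_1(0)$.

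\subsection{Proof of Proposition \ref{pr:local}}
Put $N:=r+2$. After a translation, take $X=\{-N,\dots,N\}\times\{-1,0,1\}$ and $z=(0,0)$. For $c\in\{0,1\}$, define
\[
f_c(p,0):=0,\qquad f_c(p,q):=\min\{cq,\,-pq-r-1\}\quad\text{for }q=\pm1.
\]
The increments $\delta_{f_c}$ are non-negative in the bottom row, zero in the middle row and non-positive in the top row, so $f_c$ is submodular. The top and bottom rows are concave, and the affine function $cq$ lies above $f_c$ and equals it on the middle row. Thus $f_c\in\K$. For $|p|\le r$ and $q=\pm1$ we have $-pq-r-1\le-1\le cq$, so $f_0$ and $f_1$ agree within distance $r$ of $z$.

Suppose that an affine $H$ with $H(z)=0$ lies above both functions. It is non-negative on the middle row, so $H=aq$ for some $a\in\R$. Then $a\ge f_1(-N,1)=1$ and $-a\ge f_0(N,-1)=0$, a contradiction.\qed

\end{document}
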